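# Gradient Descent with Sampling: A sublinear-time algorithm for exact sparse recovery under the restricted eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that recovers an $s$-sparse vector $x^*\in\mathbb R^n$ exactly from $m$ measurements $y=\Phi x^*$, using an expected number

$$O\big(ns+ms(s+\log n)\big)$$

of arithmetic operations. The bound depends neither on a precision parameter nor on the magnitudes of the entries of $x^*$. For $s=o(\sqrt n)$ it is $o(mn)$, so the entire recovery is asymptotically cheaper than one dense multiplication by $\Phi$.

The algorithm needs only the restricted eigenvalue condition, the standard hypothesis for $\ell_1$-minimization. This covers the full range $\delta_{2s}<1/\sqrt2$ of isometry constants, as well as matrices with no restricted isometry property. For noisy measurements and approximately sparse signals, it attains the error bound of $\ell_1$-minimization, up to constants, in the same time. Every algorithm with this error bound must read $\Omega(ns)$ entries of $\Phi$, so the term $ns$ is optimal.

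## 1. Introduction

In compressed sensing and sparse regression, one is given a matrix $\Phi\in\mathbb R^{m\times n}$ and a vector

$$y=\Phi x^*+e, \tag{1}$$

and wants to find $x^*$. The signal $x^*$ has at most $s$ nonzero entries, or is close to such a vector, and $e$ is noise. For $e=0$, the benchmark method is the linear program

$$\min\|x\|_1\quad\text{subject to}\quad \Phi x=y. \tag{2}$$

Garg and Khandekar (2009) argued that large applications call for a running time of $O(mn)$. Their algorithm `GraDeS` takes $O(mnL)$ operations for $L$ bits of accuracy, under a stronger hypothesis than (2) requires. They also asked for efficient recovery under conditions more general than restricted isometry. This paper addresses both questions.

**RIP and restricted eigenvalues.** Write $\|\cdot\|$ for the Euclidean norm. The restricted isometry property (RIP) bounds the least $\delta_{2s}$ such that $\big|\|\Phi h\|^2-\|h\|^2\big|\le\delta_{2s}\|h\|^2$ for all $2s$-sparse $h$. The program (2) succeeds when $\delta_{2s}<1/\sqrt2$, and this constant is sharp (Cai & Zhang, 2014).

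The *restricted eigenvalue condition* (RE) of Bickel et al. (2009) is weaker. We say that $\Phi$ satisfies RE with constants $\kappa>0$ and $c_0>1$ if its columns have norm at most 1 and

$$\|\Phi h\|\ge\kappa\|h_S\|\quad\text{whenever } |S|\le s \text{ and } \|h_{S^c}\|_1\le c_0\|h_S\|_1. \tag{3}$$

This is a quantitative form of the null space property. By compactness, every matrix for which (2) recovers all $s$-sparse vectors satisfies it, after scaling, with some constants. RE allows $\|\Phi h\|^2/\|h\|^2$ to be of order $s$ on sparse vectors, as happens for correlated designs (Raskutti et al., 2010). With fixed constants it forces $m=\Omega(s\log(n/s))$ (Foucart & Rauhut, 2013, Chapter 10).

**Approaches to fast recovery.** Earlier fast algorithms for a given matrix fall into two groups, compared in Table 1.

Algorithms in the first group return $x^*$ exactly after $O(s)$ multiplications by $\Phi^\top$ and least-squares solves. Examples are CoSaMP (Needell & Tropp, 2009), OMP (Zhang, 2011) and hard thresholding pursuit (Bouchot et al., 2016).

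Algorithms in the second group converge geometrically and pay the same price for every bit. They include `GraDeS` and restarted first-order methods (Roulet et al., 2020). Sampling lowers the price per bit. Kelner et al. (2023), who also treat a semi-random model, pay $\tilde O(ns)$ for RIP matrices with small entries. Restarting the sampling method of Clarkson et al. (2012) gives a similar bound under RE.

*Table 1. Operation counts for sparse recovery. Here $L$ is the number of bits of accuracy, and $\tilde O$ hides logarithmic factors.*

| Algorithm | Operations | Output | Condition |
|---|---|---|---|
| Program (2) | linear programming | exact | RE |
| CoSaMP, OMP, hard thresholding pursuit | $O(mns)$ plus least squares | exact | RIP |
| `GraDeS` | $O(mnL)$ | $L$ bits | $\delta_{2s}<1/3$ |
| Kelner et al. | $\tilde O(nsL)$ | $L$ bits | RIP, small entries |
| Clarkson et al., restarted | $\tilde O((n+m)sL)$ | $L$ bits | RE |
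| This paper | $O(ns+ms(L+\log n))$ | $L$ bits | RE |
| This paper | $O(ns+ms(s+\log n))$ | exact | RE |

**Our results and techniques.** We show that a single payment of $O(ns)$ suffices for all bits together. The remaining terms, apart from $ms\log n$, are the textbook costs of least squares on a *known* support: $ms^2$ by orthogonalization, or $msL$ by iteration. To our knowledge, no exact algorithm with running time $O(mn)$ was known for unbounded $s\le\sqrt n$, even under an arbitrarily small constant bound on $\delta_{2s}$.

The algorithm works in rounds, each of which halves a bound $R$ on the error. The proof has two main ingredients.

The first is an amortization inequality (Lemma 2.7). Suppose the part of $x^*$ outside the current support has $\ell_1$-norm $\sqrt k\,R$. In a single round $k$ can be as large as $s$. However, the parts missed in different rounds are almost orthogonal, so the values of $k$ over *all* rounds sum to $O(s)$.

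The second is a search procedure that spends only $O(k)$ operations on an average column (Lemma 2.6). It builds on the primal-dual sampling scheme of Clarkson et al., which would spend $O(k\log n)$. We remove the logarithm by updating light columns less often than heavy ones.

Other ideas are borrowed. Removing a logarithm by changing the potential of a multiplicative update comes from the bandit literature (Audibert & Bubeck, 2009; Bubeck et al., 2018). Fixing variables once they are provably nonzero goes back to Tardos (1986). Counting iterations according to coefficient sizes appears in Needell and Tropp (2009) and Zhang (2011).

## 2. Algorithm `SampleDescent` and its properties

We count operations on real numbers. Arithmetic, square roots, comparisons, uniform random draws and reading an entry of $\Phi$ each cost one unit. There is no preprocessing. Let $n\ge2$ and $1\le s\le n$, assume that $\Phi$ satisfies RE, and put

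$$\tau=\frac{c_0+1}{c_0-1}\left(1+\frac{\sqrt{1+c_0}}{\kappa}\right).$$

The algorithm is given $s$ and $\tau$. Constants hidden in $O(\cdot)$ are polynomial in $\tau$.

**Definition 2.1** *Let $H_s(x)$ retain the $s$ entries of $x$ of largest magnitude and set the rest to zero. Define*

$$\sigma(x)=\|x-H_s(x)\|_1,\qquad \Psi(x)=\|y-\Phi x\|+\frac{\sigma(x)}{\sqrt s}.$$

Algorithm 1 repeatedly halves the potential $\Psi$. It uses $B=n+m\log n$ and $k_0=\lceil ms/B\rceil$. The procedure `Search` is given in Section 2.2.

> **Algorithm 1** `SampleDescent`
>
> Set $x\leftarrow0$ and $T\leftarrow\emptyset$. While $\Psi(x)>0$, perform the following round.
>
> 1. Set $R\leftarrow3\tau\Psi(x)$ and $\bar x\leftarrow H_{2s}(x)$.
> 2. Add $\{i:|\bar x_i|>2R\}$ to $T$. If $|T|>2s$, stop. Otherwise let $z$ minimize $\|y-\Phi z\|$ among vectors supported on $T$.
> 3. Set $k\leftarrow k_0$. While $\Psi(z)>\Psi(x)/2$, set $z\leftarrow\mathtt{Search}(\bar x,R,k)$ and then $k\leftarrow2k$.
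> 4. Set $x\leftarrow z$.
>
> Output $x$.

**Noiseless recovery.** Without noise, the algorithm terminates with the exact answer.

**Theorem 2.1** *Suppose $\Phi$ satisfies RE and $y=\Phi x^*$ with $x^*$ $s$-sparse. Algorithm 1 outputs $x^*$ with probability one, after an expected number $O(ns+ms(s+\log n))$ of operations.*

**Corollary 2.2** *The same conclusion holds if $\delta_{2s}\le\delta<1/\sqrt2$, after dividing $\Phi$ and $y$ by $\sqrt2$. The constants depend only on $\delta$.*

**Recovery with noise.** In the general case, the algorithm needs no estimate of the noise or of the distance to sparsity.

**Theorem 2.3** *Suppose $\Phi$ satisfies RE and (1) holds for arbitrary $x^*$ and $e$. Let $L$ be a positive integer or $\infty$. In*

$$O\big(ns+ms(\min\{s,L\}+\log n)\big)$$

*operations one can compute a vector $x$ such that, with probability at least $0.9$,*

$$\|x-x^*\|\le145\tau^3\left(\|e\|+\frac{\sigma(x^*)}{\sqrt s}\right)+\tau2^{-L}\|y\|.$$

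### 2.1. Proof of Theorems 2.1 and 2.3

The first two lemmas are error bounds of a standard kind. We include proofs of the forms we need.

**Lemma 2.4** *For every $h\in\mathbb R^n$ and every $S$ with $|S|\le s$,*

$$\|h\|\le\tau\left(\|\Phi h\|+\frac{(\|h_{S^c}\|_1-\|h_S\|_1)_+}{\sqrt s}\right).$$

*In particular, $\|h\|\le\tau\|\Phi h\|$ when $h$ is $2s$-sparse.*

*Proof.* We may take $S$ to index the $s$ largest entries of $h$, since this minimizes the right side. Put $K=\sqrt{1+c_0}/\kappa$.

If $\|h_{S^c}\|_1\le c_0\|h_S\|_1$, then $\|h_{S^c}\|^2\le c_0\|h_S\|_1^2/s\le c_0\|h_S\|^2$. Hence (3) gives $\|h\|\le K\|\Phi h\|$.

Otherwise,

$$\|h\|_1\le\frac{c_0+1}{c_0-1}\big(\|h_{S^c}\|_1-\|h_S\|_1\big).$$

Let $u$ be supported on $S$ with entries $\pm\|h\|_1/s$. By averaging over the signs, we can choose them so that $\|\Phi u\|\le\|u\|=\|h\|_1/\sqrt s$. Since $\|(h+u)_S\|_1\ge\|h_{S^c}\|_1$, the first case applies to $h+u$. Thus $\|h\|\le K\|\Phi h\|+(K+1)\|u\|$, which gives the claim. ∎

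It follows that any set of at most $2s$ columns is linearly independent, so $s\le m$. The columns are also $1/\tau$-separated points of the unit ball. Comparing volumes gives $n\le(1+2\tau)^m$, so $\log n=O(m)$.

Put $\xi=\Psi(x^*)=\|e\|+\sigma(x^*)/\sqrt s$. The potential $\Psi$ is not convex, so we reduce it through the square-root Lasso objective (Belloni et al., 2011)

$$F(z)=\|y-\Phi z\|+\lambda\|z\|_1,\qquad\lambda=\frac1{2\tau\sqrt s}.$$

**Lemma 2.5** *For every $z\in\mathbb R^n$,*

$$\|z-x^*\|\le\tau\big(\Psi(z)+\xi\big), \tag{4}$$

$$\Psi(z)\le4\tau^2\big(F(z)-F(x^*)\big)+9\tau^2\xi. \tag{5}$$

*Proof.* Let $h=z-x^*$. Write $h=h'+h''$, where $h'$ is $2s$-sparse and $\|h''\|_1\le\sigma(z)+\sigma(x^*)$. Lemma 2.4, with $S$ indexing the $s$ largest entries of $h'$, gives (4).

For (5), let $S$ index the $s$ largest entries of $x^*$, and set

$$p=\|\Phi h\|,\qquad q=\frac{\|h_{S^c}\|_1-\|h_S\|_1}{\sqrt s},\qquad\Delta=F(z)-F(x^*)+2\xi.$$

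The triangle inequality gives $\|y-\Phi z\|\ge p-\|e\|$ and $\|z\|_1-\|x^*\|_1\ge q\sqrt s-2\sigma(x^*)$. Hence $\Delta\ge p+q/(2\tau)$. If $q<0$, then $q\ge-\|h\|\ge-\tau p$ by Lemma 2.4, so $\Delta\ge p/2$. For either sign of $q$ we get $p+q_+\le2\tau\Delta$. Therefore

$$\Psi(z)\le\xi+p+q+\|h\|\le\xi+(1+\tau)(p+q_+)\le\xi+4\tau^2\Delta.\qquad∎$$

The next lemma is proved in Section 2.2. Fix $\epsilon=1/(20000\tau^3)$.

**Lemma 2.6** *Let $k\ge1$, and let $\bar x$ have support $I$ with $|I|\le2s$. Computing $z=\mathtt{Search}(\bar x,R,k)$ and $\Psi(z)$ takes $O(Bk+ms)$ expected operations. If*

$$\|\bar x-x^*\|\le R,\qquad\|e\|\le R,\qquad\|x^*_{I^c}\|_1\le\sqrt k\,R,$$

*then $\mathbb E F(z)\le F(x^*)+87\epsilon R$.*

The following inequality removes the dependence on precision from the cost of searching.

**Lemma 2.7** *Let $|S|\le s$, and let $R_1,R_2,\ldots$ be a finite sequence of positive numbers with $R_{t+1}\le R_t/2$. If sets $J_t\subseteq S$ satisfy $\|x^*_{J_t}\|\le R_t$, then*

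$$\sum_t\frac{\|x^*_{J_t}\|_1^2}{R_t^2}\le3s.$$

*Proof.* Let $f_t$ have entries $|x_i^*|/R_t$ on $J_t$ and zero elsewhere. For $t\le t'$,

$$0\le\langle f_t,f_{t'}\rangle=\frac{\|x^*_{J_t\cap J_{t'}}\|^2}{R_tR_{t'}}\le\frac{R_{t'}}{R_t}\le2^{-(t'-t)}.$$

The Gram matrix of the $f_t$ has row sums at most 3, and hence spectral norm at most 3. Thus $\sum_t\langle f_t,\mathbf 1_S\rangle^2\le3\|\mathbf 1_S\|^2\le3s$. ∎

Call a round *early* if $\Psi(x)>144\tau^2\xi$ at its start. Since $\Psi(x)$ at least halves in each round, the early rounds form an initial segment and their radii satisfy $R_{t+1}\le R_t/2$. Let $S$ index the $s$ largest entries of $x^*$.

Every entry of $x-\bar x$ has magnitude at most $\sigma(x)/s$, so $\|x-\bar x\|\le\sigma(x)/\sqrt s\le\Psi(x)$. Together with (4), this shows that in an early round

$$\|\bar x-x^*\|\le R,\qquad\|e\|\le R,\qquad\sigma(x^*)\le\sqrt s\,R. \tag{6}$$

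**Number of early rounds.** An index added to $T$ in an early round has $|x_i^*|>R\ge\sigma(x^*)/\sqrt s$. At most $\sqrt s$ such indices lie outside $S$. So $|T|\le2s$, and the algorithm does not stop in step 2 of an early round.

For each value of $T$, the least-squares vector is accepted at most once. Hence at most $2s+1$ early rounds make no call to `Search`.

Now consider an early round that calls `Search`, and let $z$ be its least-squares vector. Put

$$\rho=\|y-\Phi x_T^*\|\le\|e\|+\|x^*_{T^c}\|_1.$$

By orthogonality, both $\|y-\Phi z\|$ and $\|\Phi(z-x_T^*)\|$ are at most $\rho$. Lemma 2.4 gives $\|z-x_T^*\|\le\tau\rho$, so $\sigma(z)\le\sigma(x^*)+\sqrt{2s}\,\tau\rho$. Since $z$ was rejected,

$$\Psi(x)/2<\Psi(z)\le3\tau\big(\xi+\|x^*_{T^c}\|_1\big).$$

The round is early, so this implies

$$\|x^*_{T^c}\|_1/R\ge1/(36\tau^2). \tag{7}$$

We sum the left side of (7) over these rounds. An index $i\notin T$ has $|x_i^*|\le3R$ by (6). As the radii decrease geometrically, each $i\in S$ contributes at most 6 in total. By (6), the indices outside $S$ together contribute at most $2\sqrt s$. So there are at most $288\tau^2s$ such rounds, and $O(s)$ early rounds in all.

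**Cost of the searches.** In early round $t$, let $I_t$ be the support of $\bar x$, and put $k_t^*=\|x^*_{I_t^c}\|_1^2/R_t^2$. By (6), Lemma 2.7 applies with $J_t=S\setminus I_t$. Hence, on every execution,

$$\sum_tk_t^*\le2\sum_t\frac{\|x^*_{J_t}\|_1^2}{R_t^2}+2\sum_t\frac{\sigma(x^*)^2}{R_t^2}\le6s+\frac83s\le9s. \tag{8}$$

For a call with $k\ge k_t^*$, Lemma 2.6 and (5) give

$$\mathbb E\Psi(z)\le1044\tau^3\epsilon\,\Psi(x)+9\tau^2\xi\le\Psi(x)/8.$$

By Markov's inequality, each such call ends the round with probability at least $3/4$. A call costs $O(Bk)$ in expectation because $k\ge k_0$, and $k$ doubles between calls. Conditional on the past, step 3 therefore has expected cost

$$O\big(B\max\{k_0,k_t^*\}\big)=O\big(ms+B+Bk_t^*\big). \tag{9}$$

**Total cost.** We maintain a Gram–Schmidt factorization of the columns in $T$, at a cost of $O(ms)$ per insertion and $O(ms^2)$ in total. The remaining work is $O(n+ms)$ per round, using linear-time selection for $H_s$ and $H_{2s}$. By (8) and (9), the $O(s)$ early rounds have total expected cost $O(Bs+ms^2)$.

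When they end, $\Psi(x)\le144\tau^2\xi$. If $\xi=0$, the algorithm stops, and $x=x^*$ by (4). This proves Theorem 2.1.

For Theorem 2.3 with $L>s$, interrupt the algorithm after ten times the expected-cost bound and output the current $x$. With probability at least $0.9$ the early rounds have ended. Since $\Psi(x)$ never increases, (4) gives $\|x-x^*\|\le145\tau^3\xi$.

For $L\le s$, replace step 2 by $z\leftarrow x$. The bounds (6), (8) and (9) are unaffected. After an expected $O(Bs+msL)$ operations, either the early rounds have ended or $L$ rounds are complete. In the latter case $\Psi(x)\le2^{-L}\|y\|$. Interrupting as before and applying (4) finishes the proof. ∎

### 2.2. Proof of Lemma 2.6

We describe `Search` for $R=1$. In general, divide $y$ and $\bar x$ by $R$ and multiply the output by $R$.

Let $d=2n$, and let $b_1,\ldots,b_d$ be the coordinate vectors and their negatives. Put

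$$V=\frac sk+\ln(d+1),\qquad N=\left\lceil\frac{kV}{\epsilon^2}\right\rceil,\qquad\eta=\sqrt{\frac VN},\qquad\theta=\frac1{\sqrt{kVN}}.$$

Then $kV\ge s+k$, $\sqrt{kV/N}\le\epsilon$ and $\eta\le1/64$.

The procedure maintains a vector $u$ supported on $I$, weights $a_1,\ldots,a_d\ge1$, and a dual vector $w\in\mathbb R^m$. Write

$$A=\frac1d\sum_ja_j,\qquad v(a)=\frac{\sqrt k}{d}\sum_j(a_j-1)b_j.$$

The current candidate is $\bar x+u+v(a)$. Let $\Pi$ denote projection onto the Euclidean unit ball, and let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$.

> **Algorithm 2** `Search`
>
> Start with $u=0$, $w=0$ and all $a_j=1$. Repeat the following $N$ times. The draws are independent, and all right sides use the values at the start of the iteration.
>
> 1. Draw $i$ with probability $|u_i|/\|u\|_1$. Let $\tilde u$ have the single nonzero entry $\operatorname{sign}(u_i)\|u\|_1$ in position $i$. If $u=0$, let $\tilde u=0$.
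> 2. Draw $j$ with probability $a_j/(dA)$. Set $\tilde v=\sqrt k\,A(1-1/a_j)b_j$ and $\tilde r=y-\Phi(\bar x+\tilde u+\tilde v)$.
> 3. Draw $l$ with probability $w_l^2/\|w\|^2$. Let $\tilde g$ be row $l$ of $\Phi$ multiplied by $\|w\|^2/w_l$. If $w=0$, let $\tilde g=0$. Entries of $\tilde g$ are computed only when needed.
> 4. Set $w\leftarrow\Pi(w+\theta\tilde r)$ and $u\leftarrow\Pi\big(u+\theta(\tilde g_I-\lambda\operatorname{sign}(\bar x+u))\big)$.
> 5. Draw $U$ uniformly from $[0,V]$. For every $j$ with $a_j\ge U$, set $a_j\leftarrow\max\{1,a_j(1+\zeta_j)\}$. Here $\zeta_j=\operatorname{clip}\big(\eta(\langle b_j,\tilde g\rangle-\lambda)\big)$ if $A\le4$, and $\zeta_j=-1/4$ if $A>4$.
>
> Output $z=\bar x+\frac1N\sum_{t=1}^N(u_t+\tilde v_t)$, where $u_t$ is the value of $u$ at the start of iteration $t$.

The average weight $A$ can grow only when $A\le4$, and then by a factor of at most $3/2$. So $A\le6$ throughout.

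**Running time.** Compute $y-\Phi\bar x$ once. Store the weights in $O(\log n)$ arrays, one for each interval $[2^i,2^{i+1})$, together with the sum of each array. An update moves a weight by at most one array and costs $O(1)$.

In step 2, choose an array in proportion to its sum, and use rejection sampling within it. In step 5, scan only the arrays whose intervals meet $[U,\infty)$. Every weight scanned is at least $U/2$, so the expected number scanned is at most $\sum_j2a_j/V=O(n/V)$.

The other work in an iteration is $O(m+s+\log n)=O(m)$. The total expected cost is therefore $O(N(m+n/V))=O(Bk+ms)$. The output has at most $2s+N$ nonzero entries, so the same bound covers the evaluation of $\Psi(z)$.

**The comparison point.** Let $u^*=x_I^*-\bar x$, so that $\|u^*\|\le1$. Let

$$a_j^*=1+\frac d{\sqrt k}\langle b_j,x^*_{I^c}\rangle_+,$$

and let $A^*$ be the average of these weights. Then $v(a^*)=x^*_{I^c}$ and $\sqrt k(A^*-1)=\|x^*_{I^c}\|_1$. In particular, $A^*\le2$ and $1\le a_j^*\le d+1$. Define

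$$\Lambda(u,a;w)=\big\langle w,\;y-\Phi(\bar x+u+v(a))\big\rangle+\lambda\|\bar x+u\|_1+\lambda\sqrt k(A-1).$$

For $\|w\|\le1$ we have $\Lambda(u^*,a^*;w)\le F(x^*)$.

Conditional on the state at the start of an iteration, the samples satisfy

$$\mathbb E\tilde u=u,\quad\mathbb E\tilde v=v(a),\quad\mathbb E\|\tilde v\|_1=\sqrt k(A-1),\quad\mathbb E\tilde g=\Phi^\top w,\quad\mathbb E\tilde g_i^2\le1. \tag{10}$$

The last bound holds because $\mathbb E\tilde g_i^2\le\|w\|^2\sum_l\Phi_{li}^2$.

**The weights.** Put $g_j=\langle b_j,\Phi^\top w\rangle-\lambda$, so that $|g_j|\le2$, and let

$$G=\frac1d\sum_j(a_j^*-a_j)g_j.$$

Then $\Lambda(u,a;w)-\Lambda(u,a^*;w)=\sqrt k\,G$.

Let $\pi(\alpha)=\min\{\alpha,V\}$. Weight $j$ is updated with probability $\pi(a_j)/V$, independently of $\zeta_j$. We use a potential adapted to these probabilities:

$$D=\frac1d\sum_j\psi_j(a_j),\qquad\psi_j(\alpha)=\int_{a_j^*}^{\alpha}\frac{t-a_j^*}{t\,\pi(t)}\,dt\ge0.$$

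Since $1/\pi(t)\le1/t+1/V$, we have $\psi_j(1)\le a_j^*(1+V^{-1}\ln a_j^*)\le2a_j^*$. So initially $D\le4$.

For $\alpha\ge1$ and $|\zeta|\le1/2$,

$$\begin{aligned}
\psi_j(\alpha(1+\zeta))-\psi_j(\alpha)
&=\int_0^\zeta\frac{\alpha\,dt}{\pi(\alpha(1+t))}-\int_0^\zeta\frac{a_j^*\,dt}{(1+t)\,\pi(\alpha(1+t))}\\
&\le\frac1{\pi(\alpha)}\left(\alpha\zeta-\frac{a_j^*\zeta}{1+\zeta}\right)\\
&\le\frac{(\alpha-a_j^*)\zeta+2a_j^*\zeta^2}{\pi(\alpha)}.
\end{aligned}$$

For the first integral we used that $\pi$ is nondecreasing. For the second we used that $\pi(t)/t$ is nonincreasing. Both comparisons hold for either sign of $\zeta$.

Raising a weight to 1 cannot increase $\psi_j$, because $\psi_j$ decreases on $(0,a_j^*]$. Multiplying by the update probability cancels $\pi$, so the change $\Delta D$ in one iteration satisfies

$$V\,\mathbb E\Delta D\le\frac1d\sum_j\Big((a_j-a_j^*)\,\mathbb E\zeta_j+2a_j^*\,\mathbb E\zeta_j^2\Big). \tag{11}$$

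Suppose $A\le4$. By (10), $\mathbb E(\langle b_j,\tilde g\rangle-\lambda)^2\le4$. Since $|\operatorname{clip}(t)-t|\le t^2$, it follows that $|\mathbb E\zeta_j-\eta g_j|\le4\eta^2$ and $\mathbb E\zeta_j^2\le4\eta^2$. The right side of (11) is then at most

$$-\eta G+4\eta^2(A+A^*)+8\eta^2A^*\le-\eta G+40\eta^2.$$

If $A>4$, the right side equals $-(A-A^*)/4+A^*/8\le-1/4$. This is at most $-\eta G$, because $G\le2(A+A^*)\le16$ and $\eta\le1/64$.

Summing over the iterations gives

$$\frac{\sqrt k}{N}\,\mathbb E\sum_tG_t\le\frac{\sqrt k}N\left(\frac{4V}\eta+40\eta N\right)\le44\epsilon. \tag{12}$$

**The vectors $u$ and $w$.** We use the standard bound for projected gradient steps (Zinkevich, 2003). If $p_1=0$, $p_{t+1}=\Pi(p_t+\theta f_t)$ and $\|p\|\le1$, then

$$\sum_t\langle p-p_t,f_t\rangle\le\frac1{2\theta}+\frac\theta2\sum_t\|f_t\|^2. \tag{13}$$

The step direction for $u$ is an unbiased estimate of a negative subgradient of $\Lambda$ in $u$. Its expected squared norm is at most $4|I|\le8kV$. By convexity and (13),

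$$\frac1N\,\mathbb E\sum_t\big(\Lambda(u_t,a^*;w_t)-\Lambda(u^*,a^*;w_t)\big)\le4.5\epsilon. \tag{14}$$

Next, $\|y-\Phi\bar x\|\le\|e\|+\|x^*-\bar x\|_1\le1+\sqrt{2s}+\sqrt k$. Also $\|\tilde u\|_1\le\sqrt{2s}$ and $\|\tilde v\|_1\le6\sqrt k$. Hence $\|\tilde r\|^2\le(\sqrt{8s}+8\sqrt k)^2\le72kV$. Applying (13) to $w$ and maximizing over $p$ gives, on every execution,

$$\Big\|\frac1N\sum_t\tilde r_t\Big\|\le\frac1N\sum_t\langle w_t,\tilde r_t\rangle+36.5\epsilon. \tag{15}$$

Finally,

$$y-\Phi z=\frac1N\sum_t\tilde r_t+\frac1N\sum_t\Phi(\tilde u_t-u_t).$$

The terms of the last sum are martingale differences with second moment at most $2s$. Their average has expected norm at most $\sqrt{2s/N}\le1.5\epsilon$. Moreover, $\|z\|_1\le\frac1N\sum_t(\|\bar x+u_t\|_1+\|\tilde v_t\|_1)$. Using (10) and (15), and then (12) and (14), we obtain

$$\mathbb EF(z)\le\frac1N\,\mathbb E\sum_t\Lambda(u_t,a_t;w_t)+38\epsilon\le F(x^*)+87\epsilon.\qquad∎$$

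### 2.3. Proof of Corollary 2.2

We verify RE by the convex decomposition argument of Cai and Zhang (2014). Choose $c_0>1$ with $\sqrt2\,\delta c_0^2<1$, and let $h$ and $S$ satisfy the constraints in (3). We may assume that $S$ indexes the $s$ largest entries of $h$.

Put $\alpha=c_0\|h_S\|_1/s$. The vector $h_{S^c}$ lies in the polytope of vectors supported on $S^c$ with $\|u\|_\infty\le\alpha$ and $\|u\|_1\le s\alpha$. The vertices of this polytope are $s$-sparse and have norm at most $c_0\|h_S\|$. So $h_{S^c}=\mathbb Eu$ for a random vertex $u$.

Let $\mu=\sqrt2-1$ and $\nu=\mu^2$. Then $2\mu=1-\nu$ and $(1+\nu)/(1-\nu)=\sqrt2$. Expanding and applying RIP,

$$\begin{aligned}
(1-\nu^2)\langle\Phi h_S,\Phi h\rangle
&=\mathbb E\big(\|\Phi(h_S+\mu u)\|^2-\|\Phi(\nu h_S-\mu u)\|^2\big)\\
&\ge\big(1-\nu^2-\delta c_0^2(1+\nu)^2\big)\|h_S\|^2.
\end{aligned}$$

Since $\|\Phi h_S\|\le\sqrt2\|h_S\|$, we get $\sqrt2\|\Phi h\|\ge(1-\sqrt2\,\delta c_0^2)\|h_S\|$. The columns of $\Phi/\sqrt2$ have norm at most 1, so this matrix satisfies RE with $\kappa=(1-\sqrt2\,\delta c_0^2)/2$. Both theorems therefore apply to it. ∎

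## 3. A Lower Bound

For $n\ge m(s+\log n)$, Theorem 2.3 with $L=\infty$ takes $O(ns)$ operations. This is optimal, even for matrices with an arbitrarily small isometry constant and the optimal order of measurements.

**Theorem 3.1** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge Cs$, $m\ge Cs\log(n/s)$ and $M\ge1$. Suppose a randomized algorithm achieves $\|x-x^*\|\le M\|e\|$ with probability at least $0.9$ whenever $\Phi$ has unit columns, $\delta_{2s}\le\delta$ and $x^*$ is $s$-sparse. Then, in the worst case, it reads more than $10^{-6}ns/M^2$ entries of $\Phi$.*

*Proof.* We reduce to identifying a biased coin, using the change of measure familiar from bandit lower bounds (Auer et al., 2002). Put $c=10^{-6}/M^2$, and suppose the algorithm reads at most $cns$ entries.

Let $W=\sqrt m\,\Phi$ have independent uniform signs as entries. For large $C$, we have $\delta_{2s}\le\delta$ with probability at least $0.99$ (Baraniuk et al., 2008). Form $s$ disjoint groups of $q=\lfloor n/s\rfloor\ge2$ columns. Choose an index $j_g$ uniformly in each group $g$, and let $x^*$ be the indicator vector of the chosen indices.

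Let the entries of $\sqrt m\,e$ be independent with density $\exp(-|t|/b)/(2b)$, where $b=\sqrt s/(100M)$. Then $\mathbb E\|e\|^2=2b^2$, so $M^2\|e\|^2\le s/100$ with probability at least $0.98$. Thus $\|x-x^*\|^2\le s/100$ with probability at least $0.87$.

Guess $j_g$ to be the position of the largest entry of $x$ in group $g$. Each wrong guess contributes at least $1/2$ to $\|x-x^*\|^2$, so the expected fraction of wrong guesses is at most $0.15$. At most a tenth of the groups receive more than $Q=10cn$ reads. Hence, for some fixed group $g$, the guess is correct and at most $Q$ entries of the group are read, with probability at least $3/4$. Stop the algorithm if it tries to exceed this number.

Condition on the columns outside the group, on the other chosen indices, and on $y'=W_{\cdot j_g}+\sqrt m\,e$. These determine $y$, and $j_g$ remains uniform. Given also $j_g=j$, the entries in the group are independent. They are unbiased except in column $j$, where entry $i$ has log-odds

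$$\ell_i=\frac{|y_i'+1|-|y_i'-1|}{b},\qquad|\ell_i|\le\frac2b.$$

Let $P_j$ be the resulting law of the execution. Let $P_0$ be its law with the same $y$ and outside columns, but with all entries in the group unbiased.

The Kullback–Leibler divergence of a fair sign relative to one with log-odds $\ell_i$ is $\ln\cosh(\ell_i/2)\le1/(2b^2)$. If $Q_j$ counts the reads in column $j$, the chain rule gives $\mathrm{KL}(P_0\|P_j)\le\mathbb E_0Q_j/(2b^2)$. By the inequalities of Pinsker and Jensen, and since $n\le2qs$,

$$\frac1q\sum_jP_j(\text{guess}=j)\le\frac1q+\sqrt{\frac{Q}{4qb^2}}\le\frac12+\sqrt{0.05}<\frac34.$$

Averaging over the conditioning gives a contradiction. ∎

## 4. Conclusions

Under the restricted eigenvalue condition, sparse recovery costs $O(ns+ms\log n)$ operations beyond the textbook cost of least squares on a known support. The term $ns$ cannot be improved for algorithms that tolerate noise. For $s\le\sqrt n$, this achieves the $O(mn)$ running time sought by Garg and Khandekar, with exact output and under a weaker hypothesis than RIP.

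These results are operation counts over the reals. The constants are large, and we make no claim about speed in practice. For matrices with a fast transform, methods that use full multiplications can be faster. For $s\gg\sqrt n$, the term $ms^2$ exceeds $mn$, and it remains open whether it can be replaced by the cost of the fastest exact least-squares solver. It is also open whether a deterministic algorithm can achieve exact recovery in $O(mn)$ operations for $s\le\sqrt n$.
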